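# Policy Iteration for Multiple Stopping: A Short Proof of Convergence

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of the convergence theorem of Bender and Schoenmakers for multiple stopping of a nonnegative cash-flow in discrete time, with finite horizon and a fixed refracting period. The theorem says that, from any consistent starting families, their approximations increase and reach the Snell envelope at time $i$ within $k-i$ steps, where $k$ is the horizon. One backward induction proves monotonicity for all numbers of exercise rights at once. Optimality then follows from monotonicity, because the iteration forgets its starting point. The proof needs no reduction to single stopping, no dynamic programming principle, and no prior knowledge that an optimal strategy exists.

*Keywords:* multiple stopping, policy improvement, Snell envelope

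*AMS subject classification:* 60G40, 62L15, 90C39

## 1 Introduction

The holder of a swing option may collect a cash-flow several times, subject to a waiting period after each exercise. Valuing such a contract is a multiple stopping problem. The usual approach reduces it to nested single stopping problems, see Carmona and Touzi (2008), or solves its Bellman equation, see Bender et al. (2015).

An alternative is to improve a given exercise policy repeatedly, in the spirit of Howard (1960). Kolodko and Schoenmakers (2006) introduced such an iteration for one exercise right, and Dekker et al. (2023) carried it over to an infinite horizon. Bender and Schoenmakers (2006), henceforth [BS], extended the finite-horizon iteration to several rights. Their main result, Theorem 3.2 of [BS], states that the expected gains increase and become optimal after finitely many steps.

The proof in [BS] goes through the single stopping problem twice. For monotonicity, an improvement theorem for one right is proved by induction over time, applied to auxiliary cash-flows, and lifted by induction over the number of rights (Lemmas 3.4 and 3.9 and Theorems 3.5 and 3.11 there). For termination, an optimal policy is constructed from the theory of the Snell envelope (Neveu, 1975) and the reduction to nested single stopping problems. A further induction identifies the iterates with this policy.

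The aim of this note is a proof that uses only the elementary rules for conditional expectations. Monotonicity takes a single induction over time. Exercising and waiting both lead to a strictly later date, so no induction over the number of rights is needed. Termination requires no further estimate. After $k-i$ steps, the policy from time $i$ on no longer depends on the starting policy. We may therefore suppose that the iteration was started from any competing strategy, and by monotonicity the result is at least as good as that competitor. Hence it is optimal.

Two ingredients come from earlier work. The induction hypothesis (10) below is the multiple-exercise form of the inequality in Theorem 3.1 of Kolodko and Schoenmakers (2006), see also Theorem 3.5 of [BS]. The interlacing in Proposition 3.4 is the counterpart of the classical comparison of policy iteration with value iteration (Puterman, 1994, Section 6.4). What we add is the direct treatment of all rights in one induction, and the deduction of optimality by restarting the iteration. We know of no earlier use of the latter argument for this algorithm. The stability results of [BS] are not considered here.

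Section 2 fixes the setting. Section 3.1 states the algorithm and the theorems, Section 3.2 treats one step of the iteration, and Section 3.3 completes the proofs.

## 2 The Multiple Stopping Problem

Let $(Z(i):0\le i\le k)$ be a nonnegative process adapted to a filtration $(\mathcal F_i)$, with $EZ(i)<\infty$ for $1\le i\le k$. Put $Z(i)=0$ and $\mathcal F_i=\mathcal F_k$ for $i>k$. We write $E^{\mathcal F_i}$ for conditional expectation. All relations between random variables hold almost surely.

Fix an integer refracting period $\delta\ge1$ and a maximal number $D\ge 1$ of exercise rights. For $1\le L\le D$, let $\mathcal S_i(L,\delta)$ consist of the vectors $\rho=(\rho_1,\dots,\rho_L)$ of stopping times with $\rho_1\ge i$ and $\rho_{d+1}\ge\rho_d+\delta$ for $1\le d<L$. The *Snell envelope under $L$ exercise rights* is

$$
Y_L^*(i):=\operatorname*{ess\,sup}_{\rho\in\mathcal S_i(L,\delta)}E^{\mathcal F_i}\Big[\sum_{d=1}^L Z(\rho_d)\Big].
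$$

Nothing about $Y_L^*$ will be used beyond this definition.

## 3 The Iteration and Its Convergence

### 3.1 The Algorithm and the Theorems

The definitions in this subsection are those of [BS], in shorter notation.

**Definition 3.1.** A family of stopping times $(\tau(i):i\ge0)$ is *consistent* if $\tau(i)=i$ for $i\ge k$ and, for $i<k$,

$$
i\le\tau(i)\le k,\qquad \tau(i)>i\ \Rightarrow\ \tau(i)=\tau(i+1).
$$

A *policy* is a tuple $\sigma=(\sigma_1,\dots,\sigma_D)$ of consistent families.

An investor who has $L$ rights available at time $i$ and follows $\sigma$ exercises at the times

$$
\tau_{1,L}(i):=\sigma_L(i),\qquad \tau_{d+1,L}(i):=\sigma_{L-d}\big(\tau_{d,L}(i)+\delta\big),\quad 1\le d<L. \tag{1}
$$

Bracketing this composition the other way gives the form used in [BS], namely $\tau_{d+1,L}(i)=\tau_{d,L-1}(\sigma_L(i)+\delta)$. The expected gain is

$$
Y_L(i;\sigma):=E^{\mathcal F_i}\Big[\sum_{d=1}^L Z(\tau_{d,L}(i))\Big],\qquad Y_0(i;\sigma):=0.
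$$

For $1\le L\le D$, the gain from exercising at once and the best gain from a deterministic delay, in both cases followed by $\sigma$, are

$$
\begin{aligned}
Z_L(i;\sigma)&:=Z(i)+E^{\mathcal F_i}Y_{L-1}(i+\delta;\sigma),\\
\widehat Y_L(i;\sigma)&:=\max_{i<p\le k}E^{\mathcal F_i}Y_L(p;\sigma),
\end{aligned} \tag{2}
$$

with $\max\emptyset=-\infty$.

We record three direct consequences of these definitions. First, if $\theta$ is a stopping time, then so is $\sigma_L(\theta)$, because $\{\sigma_L(\theta)=n\}=\bigcup_{j\le n}\{\theta=j,\ \sigma_L(j)=n\}$. Thus the vector (1) belongs to $\mathcal S_i(L,\delta)$, and

$$
Y_L(i;\sigma)\le Y_L^*(i). \tag{3}
$$

Second, since $\sigma_L(i)=i$ for $i\ge k$ and $Z$ vanishes after $k$,

$$
Y_L(i;\sigma)=Z(i)\qquad\text{for } i\ge k,\ L\ge1. \tag{4}
$$

Third, for $i<k$ and $L\ge1$,

$$
Y_L(i;\sigma)=
\begin{cases}
Z_L(i;\sigma)&\text{on }\{\sigma_L(i)=i\},\\
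E^{\mathcal F_i}Y_L(i+1;\sigma)&\text{on }\{\sigma_L(i)>i\}.
\end{cases} \tag{5}
$$

Indeed, on the first event the exercise times are $i$ and $\tau_{d,L-1}(i+\delta)$, $d<L$. On the second they are $\tau_{d,L}(i+1)$, $d\le L$, by consistency. Both events lie in $\mathcal F_i$, so the tower property gives (5).

The *one-step improvement* $\widetilde\sigma$ of $\sigma$ is defined by

$$
\widetilde\sigma_L(i):=\inf\{j\ge i:\ Z_L(j;\sigma)\ge\widehat Y_L(j;\sigma)\}. \tag{6}
$$

The criterion in (6) is adapted and holds for every $j\ge k$, so $\widetilde\sigma$ is again a policy. Given a policy $\sigma^{(0)}$, the algorithm sets

$$
\sigma^{(m+1)}:=\widetilde{\sigma^{(m)}},\qquad Y_L^{(m)}(i):=Y_L(i;\sigma^{(m)}),\qquad m\ge0. \tag{7}
$$

**Theorem 3.2** ([BS], Theorem 3.2). *Let $\sigma^{(0)}$ be any policy, $1\le L\le D$ and $0\le i\le k$. Then*

$$
Y_L^{(m+1)}(i)\ge Y_L^{(m)}(i)\quad\text{for all } m\ge0,
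$$

*and*

$$
Y_L^{(m)}(i)=Y_L^*(i)\quad\text{for all } m\ge k-i.
$$

A second approximation studied in [BS] is $y_L^{(m)}(i):=y_L(i;\sigma^{(m)})$, where

$$
y_L(i;\sigma):=\max\{Z_L(i;\sigma),\ E^{\mathcal F_i}Y_L(i+1;\sigma)\}. \tag{8}
$$

The same proof yields the following result, which contains Theorem 3.3 of [BS].

**Theorem 3.3.** *Under the assumptions of Theorem 3.2, for all $m\ge0$,*

$$
Y_L^{(m)}(i)\le y_L^{(m)}(i)\le Y_L^{(m+1)}(i).
$$

*In particular, $y_L^{(m)}(i)$ is nondecreasing in $m$. It equals $Y_L^*(i)$ as soon as $m\ge k-i-1$.*

### 3.2 The One-Step Improvement

**Proposition 3.4.** *For every policy $\sigma$, $1\le L\le D$ and $0\le i\le k$,*

$$
Y_L(i;\sigma)\le y_L(i;\sigma)\le Y_L(i;\widetilde\sigma).
$$

*Proof.* For $i=k$, all three terms equal $Z(k)$. For $i<k$, (5) gives

$$
Y_L(i;\sigma)\le y_L(i;\sigma)\le\max\{Z_L(i;\sigma),\ \widehat Y_L(i;\sigma)\}. \tag{9}
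$$

We show by backward induction over $i$ that

$$
Y_L(i;\widetilde\sigma)\ge E^{\mathcal F_i}Y_L(p;\sigma)\qquad\text{for all } p\ge i \text{ and } 0\le L\le D. \tag{10}
$$

This is trivial for $L=0$, and it follows from (4) for $i\ge k$. Let $i<k$ and $L\ge1$, and assume (10) at all later times. Applied at the times $i+\delta$ and $i+1$ respectively, it yields

$$
Z_L(i;\widetilde\sigma)\ge Z_L(i;\sigma),\qquad E^{\mathcal F_i}Y_L(i+1;\widetilde\sigma)\ge\widehat Y_L(i;\sigma).
$$

By (6), and by (5) for $\widetilde\sigma$, the value $Y_L(i;\widetilde\sigma)$ equals the first left-hand side on $\{Z_L(i;\sigma)\ge\widehat Y_L(i;\sigma)\}$ and the second on the complement. Hence

$$
Y_L(i;\widetilde\sigma)\ge\max\{Z_L(i;\sigma),\ \widehat Y_L(i;\sigma)\}. \tag{11}
$$

This gives (10) for $i<p\le k$ and, by (9), for $p=i$. For $p>k$ the right-hand side of (10) is zero. The induction is complete, and (9) and (11) prove the proposition. □

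### 3.3 Proofs of the Theorems

*Proof of Theorem 3.2.* Monotonicity is contained in Proposition 3.4. We deduce the second assertion from it in two steps.

*Step 1: the iteration forgets its starting point.* Say that two policies $\sigma$ and $\pi$ *agree from $n$ on* if $\sigma_L(j)=\pi_L(j)$ for all $L$ and all $j\ge n$. By (1), their gains $Y_L(j;\cdot)$ then coincide for all $L$ and $j\ge n$. Since $\delta\ge1$, the criterion in (6) at time $j$ involves only gains at times after $j$. So, if $n\ge1$, the improvements $\widetilde\sigma$ and $\widetilde\pi$ agree from $n-1$ on.

Any two policies agree from $k$ on. Therefore, if $\pi^{(m)}$ denotes the iteration (7) started from any policy $\pi$,

$$
Y_L(i;\pi^{(m)})=Y_L(i;\sigma^{(m)})\qquad\text{for } m\ge k-i. \tag{12}
$$

*Step 2: restart from a competitor.* Fix $L$, $i$ and $\rho\in\mathcal S_i(L,\delta)$. Define

$$
\pi_{L-d+1}(j):=j\vee(\rho_d\wedge k),\qquad 1\le d\le L,\quad j\ge0,
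$$

and $\pi_l(j):=j$ for $L<l\le D$. These families of stopping times are consistent, since $\rho_d\wedge k>j$ implies $\pi_{L-d+1}(j)=\rho_d\wedge k=\pi_{L-d+1}(j+1)$.

The exercise times (1) of $\pi$ satisfy $\tau_{d,L}(i)=\rho_d$ for as long as $\rho_d\le k$, because $i\vee\rho_1=\rho_1$ and $(\rho_d+\delta)\vee\rho_{d+1}=\rho_{d+1}$. Where $\rho_d>k$, we have $Z(\rho_d)=0\le Z(\tau_{d,L}(i))$. So $\pi$ earns at least as much as $\rho$. Combining this with monotonicity, (12) and (3), in that order, we obtain for $m\ge k-i$

$$
E^{\mathcal F_i}\Big[\sum_{d=1}^LZ(\rho_d)\Big]\le Y_L(i;\pi)\le Y_L(i;\pi^{(m)})=Y_L^{(m)}(i)\le Y_L^*(i).
$$

Taking the essential supremum over $\rho$ gives $Y_L^{(m)}(i)=Y_L^*(i)$. □

*Proof of Theorem 3.3.* The inequalities are Proposition 3.4 for $\sigma=\sigma^{(m)}$. With Theorem 3.2, they give $y_L^{(k)}(i)=Y_L^*(i)$. By (8), $y_L^{(m)}(i)$ depends on $m$ only through the gains $Y_l^{(m)}(p)$ with $p>i$. For $m\ge k-i-1$ these equal $Y_l^{(k)}(p)$, by Theorem 3.2 and (4). Hence $y_L^{(m)}(i)=y_L^{(k)}(i)=Y_L^*(i)$. □

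The following remarks recover two further facts that accompany the theorem in [BS].

*Remark 3.1.* The optimal policy from which [BS] start is here a consequence of the theorem. Apply Step 1 to the starting policies $\sigma^{(0)}$ and $\sigma^{(1)}$. It shows that $\sigma^*:=\sigma^{(k)}$ is its own improvement, and by Theorem 3.2 its gains are the $Y_L^*$. Then (10) says that $Y_L^*$ is a supermartingale, so (6) becomes

$$
\sigma_L^*(i)=\inf\{j\ge i:\ Z(j)+E^{\mathcal F_j}Y_{L-1}^*(j+\delta)\ge E^{\mathcal F_j}Y_L^*(j+1)\},
$$

with $Y_0^*:=0$. Step 1 with $\pi=\sigma^*$ now gives $\sigma_L^{(m)}(i)=\sigma_L^*(i)$ for $m\ge k-i$, which is identity (27) of [BS].

*Remark 3.2.* Both theorems remain true when ties in (6) are broken in any adapted way, as in Remark 3.3 of [BS]. Suppose that each $\sigma^{(m+1)}$ is a policy with

$$
\{Z_L(j;\sigma^{(m)})>\widehat Y_L(j;\sigma^{(m)})\}\subset\{\sigma_L^{(m+1)}(j)=j\}\subset\{Z_L(j;\sigma^{(m)})\ge\widehat Y_L(j;\sigma^{(m)})\}
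$$

for all $L$ and $j$. Proposition 3.4 still holds, because at a tie either decision gives (11). In Steps 1 and 2, let the passage from $\pi^{(m)}$ to $\pi^{(m+1)}$ resolve a tie at $(L,j)$ by exercising exactly on the event $\{\sigma_L^{(m+1)}(j)=j\}\in\mathcal F_j$. The two iterations then take the same decision wherever their quantities (2) coincide, which is all that Step 1 uses.
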